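# A Sharp Approximability Threshold for Competitive Influence Maximization with Group Consensus under Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rival opinions in online social networks (OSNs) spread along personal ties and through the decisions of groups. Chen et al. described both effects by the Group consensus-based Competitive Linear Threshold (GCLT) model and gave a sandwich approximation for Budgeted Competitive Influence Maximization (BCIM). Their guarantee contains a data-dependent factor for which they give no lower bound. We determine when this factor can be replaced by a constant, working in the live-edge form of the model.

Suppose that incoming weights sum to at most $\alpha$ at each node and at most $\mu<1$ at each group, that members accept a consensus with probability at most $\lambda$, and that each competitor weight is at most $K$ times the corresponding positive weight. Fix these parameters and let $R=\alpha(1+\lambda\mu)$. If $R<1$, we prove that the non-submodular spread is within a constant factor of a coverage function. This gives a constant-factor approximation in nearly linear expected time, for arbitrary costs, budgets and competitor seeds. If $R>1$, we prove that BCIM is NP-hard to approximate within $n^{1-\epsilon}$, even when both opinions have the same weights.

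**Additional Key Words and Phrases:** Group Consensus, Competitive Influence Maximization, Sandwich Approximation, Hardness of Approximation

## 1 Introduction

A seed in a competitive campaign spreads its own opinion, and it also obstructs the rival. One seed can therefore clear the way for another, so the influence spread is not submodular. Groups add a further effect, because a consensus can overturn opinions that members already hold.

Chen et al. [6] introduced the GCLT model for this setting. They bound the spread $I$ by submodular functions $L\le I\le U$ and approximately maximize both. Their main theorem [6, Theorem 5.1] states that the output $S_P$ of their SBG algorithm satisfies

$$I(S_P)\ \ge\ \max\left\{\frac{I(S_U)}{U(S_U)},\frac{L(S_L^*)}{\mathrm{OPT}}\right\}\frac{1-\epsilon'}{1+\epsilon'}\left(1-\frac1{\sqrt e}-\epsilon\right)\mathrm{OPT}. \tag{1}$$

Here $S_U$ is the solution found for $U$, $S_L^*$ is optimal for $L$, and $\epsilon,\epsilon'$ are sampling errors.

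**Our Motivation.** The constant $1-1/\sqrt e$ in (1) can be raised to $1-1/e$ by a standard enumeration [9]. The main weakness is the maximum, which is not bounded in advance. We ask (1) under which conditions on the weights it can be replaced by a constant, and (2) how group consensus affects these conditions.

**Our Contributions.** We use the live-edge form of the model, through which (1) is proved. Let $\alpha$ and $\mu$ bound the total incoming weight of a node and of a group. Let $\lambda$ bound the acceptance probabilities, and let $K$ bound the ratio of negative to positive weights. All four are fixed, and $R=\alpha(1+\lambda\mu)$.

- For $R>1$, we prove that BCIM is NP-hard to approximate within $n^{1-\epsilon}$, even with equal positive and negative weights. Without a bound $K$, it is hard within a polynomial factor for every $\alpha>0$ (Section 3).
- For $R<1$ and $\mu<1$, we construct a coverage function $J$ with $J\le I\le\Gamma J$ on all seed sets. The constant $\Gamma$ depends only on the four parameters (Section 4).
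- Under the same conditions, we obtain the ratio $(1-1/\sqrt e-\epsilon)/\Gamma$ in nearly linear expected time and $(1-1/e-\epsilon)/\Gamma$ in polynomial time. The constant $1/\Gamma$ can thus be added to the maximum in (1) (Section 5).

For example, take $\alpha=0.7$, $\mu=0.9$ and equal weights for both opinions. BCIM has a constant-factor approximation when $\lambda<10/21$, and it is hard within $n^{1-\epsilon}$ when $\lambda>10/21$.

## 2 Related Work

### 2.1 IM

Kempe et al. [8] introduced live-edge representations for influence maximization (IM), and Borgs et al. [4] introduced reverse sampling. For a single cascade with a cardinality budget, Seddighin [15] and Zhang [19] recently obtained nearly linear running times independent of the budget.

For budgeted coverage, partial enumeration achieves $1-1/e$ [9]. The better of the density greedy solution and the best affordable singleton achieves at least $0.405>1-1/\sqrt e$ [16], and its exact ratio for submodular functions is determined in [2]. Lemonnier et al. [10] bound the size of a single subcritical cascade.

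### 2.2 CIM

Some models of competitive influence maximization (CIM) remain submodular [3]. The model with separate thresholds [5, 7] does not, and Borodin et al. [5] proved square-root inapproximability for it. Other non-submodular models are also hard [14, 17].

The sandwich method is due to Lu et al. [11]. Pham et al. [13] applied it to competitive thresholds with a budget and a deadline, and Tong et al. [17] applied it to multiple cascades. Their ratios are data-dependent.

### 2.3 Group-Based IM

Zhu et al. [20] maximize the number of activated groups. The closest work is that of Chen et al. [6], in which groups take part in the diffusion. The model and the problem studied here are theirs.

### 2.4 Our Differences

Counting positive paths that outrun the competitor is the idea behind the lower bounds in [6, 13], and $J$ is a bound of this kind. Our contribution is the reverse inequality $I\le\Gamma J$ below the threshold, with no deadline, and the matching hardness above it.

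The proofs borrow several standard ideas. Path counting and local modification come from percolation theory. Restoring a majority through noisy layers goes back to von Neumann [18]. Magnifying a gap with many extra nodes appears in [5, 8].

## 3 Propagation Model and Problem Definition

Table 1 lists the main symbols.

**Table 1. Notations**

| Notation | Description |
|---|---|
| $n,m$ | Numbers of nodes and edges |
| $S,S_N$ | Positive seeds and competitor seeds |
| $C(v),\lambda(v)$ | Group and acceptance probability of node $v$ |
| $p^\pm,a^\pm$ | Random pointers and acceptance bits |
| $\sigma_t,o_t$ | Gate states and node opinions at time $t$ |
| $\tau,\bar\tau$ | Arrival times of the unobstructed competitor |
| $I,J$ | Influence spread and its lower bound |

### 3.1 System Settings and Problem Formulation

The nodes of a directed graph $(V,E)$ are partitioned into groups. A *gate* is a node or a group, and we put $C(x)=x$ when $x$ is a group. For each sign $s\in\{+,-\}$, node $u$ has a weight $w^s(u,x)\ge0$ on gate $x$. This weight is zero unless $u$ is an in-neighbor of the node $x$ or a member of the group $x$.

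**Definition 1 (BCIM Problem).** Given $S_N\subseteq V$, node costs $c(v)\ge0$ and a budget $B$, maximize $I(S)$ over all $S\subseteq V\setminus S_N$ with $c(S)\le B$. The optimal value is $\mathrm{OPT}$.

**Definition 2 (Bounded Instance).** Let $\alpha,\lambda,\mu\in[0,1]$ and $K\ge0$. An instance is *$(\alpha,\lambda,\mu,K)$-bounded* if, for all signs $s$, nodes $u,v$, groups $C$ and gates $x$,

$$\sum_{u'} w^s(u',v)\le\alpha,\qquad \sum_{u'} w^s(u',C)\le\mu,\qquad \lambda(v)\le\lambda,\qquad w^-(u,x)\le K\,w^+(u,x).$$

Its *branching number* is $R=\alpha(1+\lambda\mu)$.

Only incoming weights are restricted. Even when $R<1$, one seed may influence a constant fraction of the network.

### 3.2 GCLT Model in Live-Edge Form

The following variables are drawn independently.

- For each gate $x$ and sign $s$, a pointer $p^s(x)$ equals $u$ with probability $w^s(u,x)$, and equals $\bot$ with the remaining probability.
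- For each node $u$ and sign $s$, a bit $a^s(u)$ equals 1 with probability $\lambda(u)$.
- Each gate has a fair coin.

Each gate has a state $\sigma_t(x)\in\{-,0,+\}$. At time 0 the state is $+$ on $S$, $-$ on $S_N$, and 0 elsewhere. The opinion of node $u$ is

$$o_t(u)=\begin{cases}s,&\text{if }\sigma_t(C(u))=s\ne0\text{ and }a^s(u)=1,\\ \sigma_t(u),&\text{otherwise.}\end{cases}$$

In the first case we say that $u$ is *overridden*.

At time $t\ge1$, gate $x$ is offered the sign $s$ if $p^s(x)\ne\bot$ and $o_{t-1}(p^s(x))=s$. A gate in state 0 takes a sign that it is offered, using its coin if it is offered both. Nonzero states never change, although an opinion may be overridden later. The spread $I(S)$ is the expected number of nodes whose final opinion is $+$. Weights into the nodes of $S_N$ have no effect, so we set them to zero.

This is the live-edge process of [6, Section 4.1]. Using one acceptance bit for both signs gives the same $I$, since a group decides only once. Chen et al. identify the process with their threshold description [6, Theorem 4.1]. We take it as the definition of $I$ and do not use that identification.

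### 3.3 Properties of BCIM Problem under GCLT Model

#### 3.3.1 Hardness above the Threshold

**Theorem 3.1.** *Fix $\alpha,\lambda,\mu\in(0,1]$ with $R>1$, and fix $\epsilon>0$. On $(\alpha,\lambda,\mu,1)$-bounded instances with $w^+=w^-$, it is NP-hard to approximate $\mathrm{OPT}$ within $n^{1-\epsilon}$. With unit costs, it is NP-hard within $n^{1/2-\epsilon}$.*

*Proof.* Decrease the parameters slightly, if necessary, to make them rational while keeping $R>1$. Put $\gamma=\lambda\mu$.

*The source problem.* By [1, 12], there are an integer $d_0$ and rationals $0<\kappa_0<\kappa_1<1$ for which the following is NP-hard. Given a graph $H$ with $N$ vertices and maximum degree at most $d_0$, distinguish between two cases.

- YES: $H$ has an independent set of size $\kappa_1N$, an integer.
- NO: every independent set has size at most $\kappa_0N$.

We may assume that $N$ is large. Call each edge of $H$ an *item*. Add one-vertex items until each vertex lies in exactly $d_0$ items, and then add empty items until there are $d_0N$ items.

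For $q\in(0,1]$ and a vertex set $S$ spanning $e(S)$ edges, let

$$\psi_q(S)=\frac1{d_0N}\sum_{\text{items }f}\left(1-(1-q)^{|f\cap S|}\right)=\frac{qd_0|S|-q^2e(S)}{d_0N}.$$

Put $\xi=q^2(\kappa_1-\kappa_0)/(8d_0)$. In the NO case $e(S)\ge|S|-\kappa_0N$. Hence, over sets with $|S|\le\kappa_1N$,

$$\max\psi_q=q\kappa_1\ \text{ (YES)},\qquad \max\psi_q\le q\kappa_1-8\xi\ \text{ (NO)}. \tag{2}$$

*The network.* Take $q=\alpha^2\gamma$ and $W=2d_0N$. Create a node for each vertex of $H$, and one competitor seed. A *cell* is a group $\{v,h\}$ consisting of a main node $v$ of group weight 0 and a helper $h$ of group weight $\mu$. Every node outside the cells forms a singleton group with weight 0. All acceptance probabilities equal $\lambda$. There are $W$ layers of $W$ cells.

Layer 1 contains one cell for each item. The first vertex of the item, if present, reaches $v$ through a private intermediate node, with weights $\alpha\gamma$ and $\alpha$. The second vertex, if present, has weight $\alpha^2$ on $h$. Each seeded vertex of the item thus makes $v$ positive at time 2 independently with probability $q$.

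In each of the other $W/2$ cells of layer 1, the competitor seed reaches $v$ through a private intermediate node, with weights $(q\kappa_1-4\xi)/\alpha\le\alpha$ and $\alpha$.

In a cell of layer $t+1$, the main node receives weight $\alpha/W$ from every main node of layer $t$. If $t\ge2$, the helper receives weight $\alpha/W$ from every main node of layer $t-1$.

So far there are $n_0=O(W^2)$ nodes. Add $T=n_0^{\lceil2/\epsilon\rceil}$ *leaves*, each receiving weight $\alpha/W$ from every main node of layer $W$. Set $B=\kappa_1N$. Vertex nodes cost 1, and all other nodes cost $B+1$.

*The gap.* For a feasible seed set, a main node of layer $t$ takes an opinion at time $t+1$ or never. Appendix A proves the following.

**Lemma 3.1.** *Condition on the opinions in layer 1, and suppose that one sign leads by at least $\xi W$ main nodes. Then the expected fraction of main nodes of layer $W$ with that sign is $\Omega(1)$, and the expected fraction with the other sign is $e^{-\Omega(W)}$. The constants depend only on $\alpha,\gamma,\xi$.*

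The cells of layer 1 are independent. In the YES case, seeding the independent set gives the positive sign an expected lead of $2\xi W$. In the NO case, (2) gives the negative sign an expected lead of at least $2\xi W$ for every feasible set. By Hoeffding's inequality, the lead is at least $\xi W$ with probability $1-e^{-\Omega(W)}$.

If a fraction $x$ of the last layer is positive, a leaf becomes positive with probability between $\alpha x/2$ and $\alpha x$. Thus $\mathrm{OPT}=\Omega(T)$ in the YES case, and $\mathrm{OPT}\le n_0+Te^{-\Omega(W)}\le n_0+1$ in the NO case. The ratio exceeds $n^{1-\epsilon}$.

*Unit costs.* Take $T$ copies of the network that share only the vertex nodes and the competitor seed, so that $n=\Theta(T^2)$. The YES value is $\Omega(T^2)$. In the NO case, at most $B$ copies contain a seed outside the shared nodes, and the previous bound applies to all other copies. The value is therefore at most $B(n_0+T)+T(n_0+1)=O(n_0T)$, and the ratio exceeds $n^{1/2-\epsilon}$. □

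#### 3.3.2 Necessity of the Bound on the Competitor

**Theorem 3.2.** *Fix $\alpha>0$ and let $\lambda=\mu=0$. If the condition $w^-\le Kw^+$ is dropped from Definition 2, it is NP-hard to approximate $\mathrm{OPT}$ within $n^{\beta}$ for some $\beta=\beta(\alpha)>0$.*

*Proof.* Assume that $\alpha<1$ is rational, and use (2) with $q=\alpha/2$. Keep the vertex nodes, the competitor seed, the budget and the cost rule of Theorem 3.1. Weights not mentioned below are zero.

A *sensor* for an item $f$ is a path from the competitor seed through two nodes $z_1,z_2$, with negative weights $\alpha$. The vertices of $f$, where present, have positive weight $\alpha$ on $z_1$ and $\alpha/2$ on $z_2$, respectively. Taking the tie at $z_1$ into account, $z_2$ becomes negative with probability $\alpha^2(1-q)^{|f\cap S|}$.

Add a path $v_0,\dots,v_r$ with positive weights $\alpha$, where $r=\lceil\log N\rceil$ and $v_0$ has cost 0. Each $v_i$ with $i\ge4$ has a private sensor for every item and receives negative weight $\alpha/(d_0N)$ from its node $z_2$. Let $n_0$ be the number of nodes so far. Attach $\lceil n_0(\alpha-\alpha^4)^{-r-1}\rceil$ leaves to $v_r$ with positive weight $\alpha$. The size is polynomial in $N$.

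A leaf stays inactive unless $v_0\in S$. In that case it becomes positive with probability

$$\alpha^{r+1}\left(1-\alpha^3+\alpha^3\psi_q(S\setminus\{v_0\})\right)^{r-3}.$$

The expected number of positive leaves is then at least $n_0$, so it determines the spread within a factor of 2. By (2), the YES and NO values differ by a factor $e^{\Omega(r)}=n^{\Omega(1)}$. □

## 4 A Constant-Gap Sandwich in the Live-Edge Model

Throughout this section the instance is $(\alpha,\lambda,\mu,K)$-bounded, with $R<1$ and $\mu<1$. Define

$$\Delta=\min\{1-R,1-\mu\},\qquad \rho=1-\frac\Delta4,\qquad D=\frac{16}{\Delta^2},\qquad D_K=4(1+K)D^3.$$

Define $\eta,b>0$ and $\Gamma$ by

$$D_K^{\eta}=\rho^{-1/2},\qquad \frac{2D^5\rho^b}{(1-\rho^\eta)^2}=\frac12,\qquad \Gamma=D^7D_K^{\,b+2}. \tag{3}$$

Since $b=O(\Delta^{-1}\ln D_K)$, we have $\ln\Gamma=O\big(\Delta^{-1}\ln^2((2+K)/\Delta)\big)$.

### 4.1 Formulation of the Lower Bound

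A *step* is a triple $(y,u,x)$, where $u$ is a node, $y\in\{u,C(u)\}$, and $x$ is a gate.

- It is *$s$-live* if $p^s(x)=u$ and, when $y$ is a group, $a^s(u)=1$.
- It is *open* if $u\in\{p^+(x),p^-(x)\}$ and, when $y$ is a group, $a^+(u)=1$ or $a^-(u)=1$.

A *path* of length $d\ge0$ consists of distinct gates $x_0,\dots,x_d$ and steps $(x_j,u_j,x_{j+1})$. The *position* of $x_j$ is $j$. A path is $s$-live, or open, if all its steps are. Erasing the loops of a walk leaves a path and increases no position.

For a target node $v$ we add a *probe*. This is a gate $v^*$ with $w^+(v,v^*)=1$, no other weights, and $C(v^*)=v^*$. It becomes positive exactly when $v$ holds the positive opinion at some time.

**Lemma 4.1.** *If a gate takes the sign $s$ at time $d$, it ends an $s$-live path of length $d$ from a seed of sign $s$. On this path, $x_j$ takes the sign $s$ at time $j$, and $o_j(u_j)=s$ for $j<d$.*

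*Proof.* We use induction on $d$, the case $d=0$ being trivial. If $x$ takes the sign $s$ at time $d\ge1$, then $u=p^s(x)$ first holds the opinion $s$ at time $d-1$. If $u$ is overridden at that time, then $a^s(u)=1$ and $C(u)$ took the sign $s$ at time $d-1$. Otherwise $u$ was not overridden earlier either, so the gate $u$ took the sign $s$ at time $d-1$. □

Let $\tau(x)$ be the least length of a $-$-live path from $S_N$ to $x$, or $\infty$ if there is none. By Lemma 4.1, $x$ is not negative before time $\tau(x)$. Put

$$\bar\tau(x)=\begin{cases}\min\{\tau(x),\tau(C(x))\},&\text{if $x$ is a node with }a^-(x)=1,\\ \tau(x),&\text{otherwise.}\end{cases}$$

These times depend only on the negative variables, and not on $S$.

**Definition 3 (Safe Path).** A $+$-live path is *safe* if $\bar\tau(x_j)>j$ for all $j$. A set $S$ *secures* $v$ if $p^-(C(v))=\bot$ and there is a safe path from $S$ to $v^*$. Let $J(S)$ be the expected number of nodes secured by $S$.

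A set secures $v$ exactly when one of its elements does. Hence $J$ is a weighted coverage function.

**Theorem 4.1.** *On every $(\alpha,\lambda,\mu,K)$-bounded instance with $R<1$ and $\mu<1$, every $S\subseteq V\setminus S_N$ satisfies*

$$J(S)\le I(S)\le\Gamma J(S).$$

The upper bound rests on the following idea. Suppose that the competitor threatens a positive path at position $i$. A threat that travels much more than $\eta i$ steps is exponentially unlikely. A shorter threat must have been blocked, and the blocking supplies a short open path from $S$. Making that short path safe costs about $D_K^{\eta i}=\rho^{-i/2}$ in probability. The long prefix that it replaces has probability only about $\rho^i$, so the losses are summable.

### 4.2 Counting Live Paths

The pointers of a gate *belong* to that gate, and the bits $a^\pm(u)$ belong to the group $C(u)$. Whether a path is live or open depends only on the pointers of its gates and on bits belonging to its gates other than the last.

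To *reset* a variable is to set it to its null value, which is $\bot$ for a pointer and 0 for a bit. If an event $\mathcal E$ is preserved when a variable $X$ is reset, then $\Pr[\mathcal E\mid X\text{ null}]\ge\Pr[\mathcal E]$ whenever the left side is defined. Therefore

$$\Pr[X\text{ is not null}\mid\mathcal E]\le\Pr[X\text{ is not null}]. \tag{4}$$

**Lemma 4.2.** *Let $F$ be a set of gates, and let $z$ be a gate that lies in $F$ if it is the probe. Let $\mathcal E$ be an event of positive probability that is preserved under resetting any variable of sign $s$ belonging to a gate outside $F$. Given $\mathcal E$, the expected number of $s$-live paths of length $h$ that end at $z$ and contain at most $r$ gates of $F$ is at most $D^{2r+1}\rho^h$.*

*Proof.* Put $\phi(x)=\mu+\Delta/2$ for groups and $\phi(x)=1$ otherwise, so that $\Delta/2\le\phi\le1$. Call a step *exceptional* if one of its two gates lies in $F$. Give a path the value $\phi(x)D^{-e}$, where $x$ is its first gate and $e$ is its number of exceptional steps.

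Condition on $\mathcal E$ and on a given path from $x$ to $z$ being $s$-live. Consider its $s$-live extensions by one step at the front, and divide their values by $D^{-e}$.

There are at most two extensions. The exceptional ones contribute at most $2/D\le(\Delta/4)\phi(x)$.

A non-exceptional extension uses variables that belong to gates outside $F$ and that the given path does not use. Apply (4) first to $p^s(x)$ and then, given $p^s(x)=u$, to $a^s(u)$.

- If $x$ is a node, the expected contribution is at most $\alpha+\alpha\lambda(\mu+\Delta/2)\le1-\Delta/2$.
- If $x$ is a group, then $C(u)=x$ is already on the path, so only the gate $u$ can be added. The expected contribution is at most $\mu\le(1-\Delta/2)(\mu+\Delta/2)$.

In both cases this is at most $(1-\Delta/2)\phi(x)$. The expected total value of the live paths thus shrinks by a factor $\rho$ with each step, and it is at most $\rho^h$ at length $h$. Each path that we count has value at least $(\Delta/2)D^{-2r}\ge D^{-2r-1}$. □

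Now fix $S$ and $v$, and put

$$g(j)=\min\{j,\ b+\eta j\}.$$

Call a $+$-live path from $S$ to $v^*$ *almost safe* if $\bar\tau(x_j)>g(j)$ for all $j$. Since $g$ is nondecreasing, this condition survives moving a gate to an earlier position.

Let $\mathcal A$ be the event that an almost safe path exists. Let $\mathcal N_i$ be the set of gates that have position at most $i$ on some almost safe path. The next lemma lets us take union bounds over gates even when $\Pr[\mathcal A]$ is very small.

**Lemma 4.3.** $\mathbb E|\mathcal N_i|\le D^4(i+1)\Pr[\mathcal A]$.

*Proof.* The set $\mathcal N_i$ is empty outside $\mathcal A$. Order all paths by length, breaking ties in a fixed way. Condition on the negative variables and on $Q=(x_0,\dots,x_d)$ being the first almost safe path. This event is preserved under resetting positive variables that belong to gates outside $Q$.

Let $x\in\mathcal N_i$, and let $P$ be an almost safe path witnessing this. Follow $P$ from $x$ until it first meets $Q$, say at $x_l$ after $h\ge0$ steps. Then $l\le i+h$. Otherwise, following $P$ up to $x_l$ and then following $Q$ would give, after loop erasure, an almost safe path shorter than $Q$.

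So $x$ begins a $+$-live path of some length $h$ that ends at one of at most $i+h+1$ gates of $Q$ and contains no other gate of $Q$. Apply Lemma 4.2 with $F$ the gates of $Q$ and $r=1$. The conditional expectation of $|\mathcal N_i|$ is at most

$$D^3\sum_{h\ge0}(i+h+1)\rho^h\le\frac{D^3(i+1)}{(1-\rho)^2}=D^4(i+1).\qquad\square$$

### 4.3 Formulation of the Upper Bound

We first deal with threats that travel far.

**Lemma 4.4.** *A safe path from $S$ to $v^*$ exists with probability at least $\Pr[\mathcal A]/2$.*

*Proof.* Suppose that some almost safe path is not safe. Then there are $j$ and $x\in\mathcal N_j$ with $g(j)<\bar\tau(x)\le j$. It follows that $g(j)=b+\eta j$ and $x\ne v^*$. Moreover, a $-$-live path of length $\lfloor b+\eta j\rfloor+1$ ends at $x$ or at $C(x)$.

Resetting negative variables cannot decrease $\bar\tau$, so it preserves the event $x\in\mathcal N_j$. Given this event, Lemma 4.2 with $F=\emptyset$ shows that such a negative path exists with probability at most $2D\rho^{b+\eta j}$. By Lemma 4.3 and (3), the probability that some almost safe path is not safe is at most

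$$\sum_{j\ge0}2D\rho^{b+\eta j}\,\mathbb E|\mathcal N_j|\le\frac{2D^5\rho^b}{(1-\rho^\eta)^2}\Pr[\mathcal A]=\frac12\Pr[\mathcal A].\qquad\square$$

Next we show that a blocked threat leaves a short open path.

**Lemma 4.5.** *Suppose that $v^*$ becomes positive, and let $(x_0,\dots,x_d)$ be the path given by Lemma 4.1. If $\bar\tau(x_j)=\ell\le j$, then $j<d$, and there is an open path of length at most $\ell+1$ from $S$ to $x_{j+1}$.*

*Proof.* We have $j<d$ because $\bar\tau(v^*)=\infty$. Take a $-$-live path from $S_N$, with steps $(y_r,z_r,y_{r+1})$ for $0\le r<\ell$, that attains $\bar\tau(x_j)$. Either $y_\ell=x_j$, or $x_j=u_j$, $y_\ell=C(u_j)$ and $a^-(u_j)=1$. In both cases the step $(y_\ell,u_j,x_{j+1})$ is open.

Also $\sigma_\ell(y_\ell)\ne-$. In the first case this holds because $x_j$ becomes positive, and in the second because $o_j(u_j)=+$. Let $r\ge1$ be the least index with $\sigma_r(y_r)\ne-$.

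If $o_{r-1}(z_{r-1})=-$, then $y_r$ has a nonzero state at time $r$, which must be $+$. Lemma 4.1 gives a $+$-live path of length at most $r$ from $S$ to $y_r$.

If $o_{r-1}(z_{r-1})\ne-$, then $z_{r-1}$ is overridden by a positive group, because $\sigma_{r-1}(y_{r-1})=-$. Lemma 4.1 gives a $+$-live path of length at most $r-1$ from $S$ to $C(z_{r-1})$. The step $(C(z_{r-1}),z_{r-1},y_r)$ is open.

In either case, an open walk of length at most $r$ leads from $S$ to $y_r$. Continue along the negative path to $y_\ell$, step to $x_{j+1}$, and erase loops. □

**Lemma 4.6.** $\Pr[v^*\text{ becomes positive}]\le4D^6D_K^{\,b+2}\Pr[\mathcal A]$.

*Proof.* For $i\ge1$, let $\mathcal M_i$ be the set of all paths from $S$ that have length at most $g(i-1)+1$ and are open with positive probability. Such a path has length at most $i$ and has at most $r_i=b+\eta i+2$ gates. It contains no gate of $S_N$, since those gates have no incoming weight.

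For $M\in\mathcal M_i$, let $\widehat M$ consist of the gates of $M$ and their groups. Let $\bar\tau^M\ge\bar\tau$ be the function $\bar\tau$ computed after resetting the negative pointers of $\widehat M$. The competitor then reaches no group in $\widehat M$. Hence $\bar\tau^M$ depends on no variable belonging to $\widehat M$.

Let $\mathcal G_{i,M}$ be the event that there is a $+$-live path $(x_i,x_{i+1},\dots,x_d=v^*)$, indexed from $i$, such that:

- it starts at the last gate of $M$ and meets $M$ nowhere else;
- $\bar\tau^M(x_j)>g(j)$ for all $j>i$.

For a path $P$ with the same last gate as $M$, let $\mathcal G_{i,M,P}\subseteq\mathcal G_{i,M}$ require in addition that the path meet $P$ nowhere else.

*(1) Choosing a shortcut.* Suppose that $v^*$ becomes positive, and let $(x_0,\dots,x_d)$ be the path of Lemma 4.1. Let $i$ be the largest index such that some open $M\in\mathcal M_i$ ends at $x_i$. The index 1 qualifies, so $i$ exists.

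The path $M$ contains no $x_j$ with $j>i$, since an initial part of $M$ would then make $j$ qualify. Also $\bar\tau(x_j)>g(j)$ for all $j>i$, since otherwise Lemma 4.5 would make $j+1$ qualify. So, with $P=(x_0,\dots,x_i)$, the path $M$ is open, $P$ is $+$-live, and $\mathcal G_{i,M,P}$ holds.

*(2) Summing over the long prefix.* The event $\mathcal G_{i,M,P}$ depends only on:

- positive variables belonging to gates outside $M$ and $P$;
- positive bits belonging to their common last gate;
- negative variables belonging to gates outside $\widehat M$.

It is therefore independent of the event that $M$ is open and $P$ is $+$-live. Bound its probability by $\Pr[\mathcal G_{i,M}]$. Then sum over $P$ by Lemma 4.2, taking $F$ to be the gates of $M$ and $\mathcal E$ the event that $M$ is open. This gives

$$\Pr[v^*\text{ becomes positive}]\le\sum_{i\ge1}D^{2r_i+1}\rho^i\sum_{M\in\mathcal M_i}\Pr[M\text{ open}]\,\Pr[\mathcal G_{i,M}]. \tag{5}$$

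*(3) Making the shortcut safe.* Distinct steps of $M$ use distinct variables. Since $w^-\le Kw^+$,

$$\Pr[M\text{ open}]\le(2+2K)^{r_i}\Pr[M\text{ is $+$-live}].$$

Let $\mathcal H_{i,M}$ be the event that $M$ is $+$-live, all negative pointers of $\widehat M$ are null, and $\mathcal G_{i,M}$ holds. These three conditions are independent. Each negative pointer is null with probability at least $\Delta$, so the second condition has probability at least $\Delta^{2r_i}\ge D^{-r_i}$. Hence

$$\Pr[M\text{ open}]\,\Pr[\mathcal G_{i,M}]\le\big((2+2K)D\big)^{r_i}\Pr[\mathcal H_{i,M}]. \tag{6}$$

On $\mathcal H_{i,M}$ we have $\bar\tau=\bar\tau^M$, and $\bar\tau=\infty$ on $M$. Since $M$ has length at most $i$, appending the path from $\mathcal G_{i,M}$ to $M$ gives an almost safe path. So the last gate of $M$ lies in $\mathcal N_i$.

At most two $+$-live steps enter any gate. Thus at most $2^{r_i}$ paths of $\mathcal M_i$ that end at a given gate are $+$-live. By Lemma 4.3,

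$$\sum_{M\in\mathcal M_i}\Pr[\mathcal H_{i,M}]\le2^{r_i}\,\mathbb E|\mathcal N_i|\le2^{r_i}D^4(i+1)\Pr[\mathcal A]. \tag{7}$$

Combining (5)–(7) and using (3), we obtain

$$\Pr[v^*\text{ becomes positive}]\le D^5\Pr[\mathcal A]\sum_{i\ge1}(i+1)\rho^iD_K^{\,r_i}\le\frac{D^5D_K^{\,b+2}}{(1-\sqrt\rho)^2}\Pr[\mathcal A].$$

Finally, $1-\sqrt\rho\ge\Delta/8$, so $(1-\sqrt\rho)^{-2}\le4D$. □

*Proof of Theorem 4.1.* For the lower bound, take a safe path from $S$ to $v^*$. We show by induction that $\sigma_j(x_j)=+$. This holds for $j=0$.

Suppose that it holds for some $j<d$. If $x_j$ is a group, then $a^+(u_j)=1$. If $x_j=u_j$, then $\bar\tau(x_j)>j$ excludes a negative override at time $j$. In both cases $o_j(u_j)=+$. So $x_{j+1}$ has a nonzero state at time $j+1$, and this state is $+$ because $\tau(x_{j+1})>j+1$.

Thus $v$ holds the positive opinion at some time. If also $p^-(C(v))=\bot$, it keeps that opinion. This proves $J\le I$.

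For the upper bound, note that resetting $p^-(C(v))$ preserves safe paths. By (4) and Lemma 4.4, $S$ secures $v$ with probability at least $\Delta\Pr[\mathcal A]/2$. If the final opinion of $v$ is positive, then $v^*$ becomes positive. Lemma 4.6 now gives

$$\Pr[v\text{ ends positive}]\le\frac8\Delta D^6D_K^{\,b+2}\Pr[S\text{ secures }v]\le\Gamma\Pr[S\text{ secures }v].$$

Summing over $v$ completes the proof. □

## 5 SPG: Safe-Path Greedy Algorithm for BCIM Problem

We keep the assumptions of Section 4. Constants hidden in $O(\cdot)$ may depend on $\Delta$. Arithmetic operations and uniform random draws take unit time.

### 5.1 Generating Reverse Reachable Sets

A *safe reverse reachable (SRR) set* consists of the nodes $s$ for which $\{s\}$ secures a uniformly random target in a random sample. Such a set meets $S$ with probability $J(S)/n$.

**Algorithm 1: SRR Set Generation.** Each variable is drawn when first needed.

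1. Choose $v\in V$ uniformly. If $p^-(C(v))\ne\bot$, return $\emptyset$.
2. Search backward for the set $Z^+$ of gates with a $+$-live path to $v^*$.
3. Search backward for the set $Z^-$ of gates with a $-$-live path to a gate of $Z^+$ or to its group. Compute $\bar\tau$ on $Z^+$ by breadth-first search from $S_N\cap Z^-$.
4. Set $h(v^*)=\infty$. By Dijkstra's method, in decreasing order of $h$, compute
$$h(y)=\min\Big\{\bar\tau(y),\ \max_{(y,u,x)\ +\text{-live},\ x\in Z^+}h(x)\Big\}-1.$$
5. Return the nodes $s\in Z^+$ with $h(s)\ge0$.

**Lemma 5.1.** *After $O(m+n)$ preprocessing, Algorithm 1 returns an SRR set in expected time $O(\log n)$. The expected size of the set is $O(1)$.*

*Proof.* The update in Line 4 is monotone in $h(x)$ and never exceeds it, so Dijkstra's method applies. The value $h(y)$ is the latest position from which $y$ can be continued to $v^*$ with every gate meeting the safety condition. So $h(s)\ge0$ exactly when a safe path leads from $s$ to $v^*$.

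Alias tables allow each pointer to be drawn in constant time. Summing Lemma 4.2 over all lengths gives $\mathbb E|Z^+|=O(1)$. Conditioning on the positive variables and applying the lemma to the negative sign gives $\mathbb E|Z^-|=O(\mathbb E|Z^+|)$. The work is $O((|Z^+|+|Z^-|)\log n)$. □

### 5.2 Approximation Guarantee and Complexity

**Algorithm 2: Safe-Path Greedy (SPG).** The input includes $\epsilon,\delta\in(0,1)$.

1. Generate $\Lambda=\left\lceil\dfrac{12n\ln(2(n+1)/\delta)}{(1-\mu)\epsilon^2}\right\rceil$ independent SRR sets.
2. Run the density greedy algorithm for budgeted maximum coverage on these sets, skipping nodes that do not fit.
3. Return its solution or the best affordable singleton, whichever covers more sets.

**Theorem 5.1.** *Consider an $(\alpha,\lambda,\mu,K)$-bounded instance with $\alpha(1+\lambda\mu)<1$ and $\mu<1$, and let $\Gamma$ be given by (3). With probability at least $1-\delta$, SPG returns a feasible set $S_J$ with*

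$$I(S_J)\ge\frac1\Gamma\left(1-\frac1{\sqrt e}-\epsilon\right)\mathrm{OPT}.$$

*Its expected running time is $O(m+n\epsilon^{-2}\log n\log(n/\delta))$ for every budget. In polynomial time, $1-1/\sqrt e$ can be replaced by $1-1/e$.*

*Proof.* Let $k$ be the largest size of a feasible set. We may assume $k\ge1$. Let $J^*$ be the maximum of $J$ over feasible sets. A seed $v$ secures itself whenever $p^-(C(v))=\bot$, so $J^*\ge(1-\mu)k$.

Let $\hat J(S)$ be $n/\Lambda$ times the number of sampled sets that meet $S$. For feasible $S$, the Chernoff bound gives

$$\Pr\left[|\hat J(S)-J(S)|>\frac{\epsilon J^*}2\right]\le2\exp\left(-\frac{\epsilon^2\Lambda J^*}{12n}\right)\le2\left(\frac{\delta}{2(n+1)}\right)^k.$$

There are at most $(n+1)^k$ feasible sets. So, with probability at least $1-\delta$, all estimates have error at most $\epsilon J^*/2$.

On this event, any $r$-approximate maximizer $S_J$ of $\hat J$ satisfies $J(S_J)\ge(r-\epsilon)J^*$. Theorem 4.1 gives $I(S_J)\ge J(S_J)$ and $J^*\ge\mathrm{OPT}/\Gamma$. Lines 2 and 3 achieve $r\ge1-1/\sqrt e$ by [16], and partial enumeration achieves $r=1-1/e$ by [9].

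By Lemma 5.1, sampling takes expected time $O(m+\Lambda\log n)$, and the sets have expected total size $O(\Lambda)$. With a heap, the greedy algorithm spends $O(\log n)$ time per node and per element of a sampled set. □

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, add $S_J$ as a third candidate to the final comparison of SBG. Whenever the sampling guarantees of SBG and SPG hold, including the estimate of $I(S_J)$, the selected set satisfies*

$$I(S_P)\ge\max\left\{\frac{I(S_U)}{U(S_U)},\ \frac{L(S_L^*)}{\mathrm{OPT}},\ \frac1\Gamma\right\}\frac{1-\epsilon'}{1+\epsilon'}\left(1-\frac1{\sqrt e}-\epsilon\right)\mathrm{OPT}.$$

*Proof.* Choosing by estimates of relative error $\epsilon'$ loses a factor of at most $(1-\epsilon')/(1+\epsilon')$ against each candidate. The first two candidates are bounded in the proof of [6, Theorem 5.1], and the third in Theorem 5.1 above. □

## 6 Conclusion

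For fixed $\mu<1$ and $K\ge1$, the approximability of BCIM on bounded instances of the live-edge GCLT model changes at $\alpha(1+\lambda\mu)=1$. Below this value, the data-dependent factor of the sandwich guarantee can be replaced by a constant. Above it, even a factor $n^{1-\epsilon}$ is NP-hard to achieve.

The results have three limitations. First, the critical case $R=1$ remains open, as does the case $R<1$ with $\mu=1$. Our proof needs every group to ignore the competitor with probability bounded away from zero. Second, the constant $\Gamma$ is large. We have not optimized it or evaluated SPG experimentally. Third, we do not improve (1) when $R\ge1$. This range includes the normalization $\alpha=\mu=1$ used in the experiments of [6]. For $R>1$, Theorem 3.1 shows that a useful worst-case guarantee would have to rely on further structure of the instance.

## Appendix

### A Proof of Lemma 3.1

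Let $y_t$ and $x_t$ be the fractions of main nodes of layer $t$ that hold the leading sign and the other sign, respectively. Put $x_0=y_0=0$. A gate fed by layer $t$ takes these two signs with probabilities

$$Y_t=\alpha y_t(1-\alpha x_t/2),\qquad X_t=\alpha x_t(1-\alpha y_t/2).$$

A helper that holds an opinion overrides its main node with probability $\gamma$. Given the layers up to $t$, the cells of layer $t+1$ are independent, and the conditional means of $x_{t+1}$ and $y_{t+1}$ are

$$\begin{aligned}\hat x_{t+1}&=\gamma X_{t-1}+(1-\gamma X_{t-1}-\gamma Y_{t-1})X_t,\\ \hat y_{t+1}&=\gamma Y_{t-1}+(1-\gamma X_{t-1}-\gamma Y_{t-1})Y_t.\end{aligned}\tag{A1}$$

*A contracting region.* Let

$$F(y)=1-(1-\alpha y)(1-\alpha\gamma y)=Ry-\alpha^2\gamma y^2.$$

This function is increasing on $[0,1]$. It has the fixed point $y^*=(R-1)/(\alpha^2\gamma)\in(0,1]$, and $F(y)>y$ on $(0,y^*)$.

Suppose that layers $t-1$ and $t$ both satisfy $x\le\bar x$ and $y\ge\bar y$. Then (A1) gives

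$$\hat x_{t+1}\le c_1x_{t-1}+c_2x_t, \tag{A2}$$

where

$$c_1=\alpha\gamma(1-\alpha\bar y/2),\qquad c_2=\alpha\big(1-\alpha\gamma\bar y(1-\bar x)\big)(1-\alpha\bar y/2).$$

At $(\bar x,\bar y)=(0,y^*)$ we have $c_1+c_2=1-\alpha y^*/2<1$. Fix $\bar x\in(0,1)$ and $\bar y\in(0,y^*)$ with $c_1+c_2<1$.

*Reaching the region.* Let $\zeta>0$ be a sufficiently small constant. Let $\mathcal T_t$ be the event that, in each of the layers $2,\dots,t$, both fractions are within $\zeta$ of their conditional means. Hoeffding's inequality gives $\Pr[\mathcal T_W]\ge1-4We^{-2\zeta^2W}$.

We claim that there is a constant $t_0$ such that $\mathcal T_t$ implies $x_t\le\bar x$ and $y_t\ge\bar y$ whenever $t\ge t_0$. The claim follows in three steps, in which the hidden constants do not depend on $\zeta$.

(1) *Activity persists.* Put $z_t=x_t+y_t$ and $Z_t=X_t+Y_t\ge\alpha z_t-\alpha^2z_t^2/4$. The conditional mean of $z_{t+1}$ is $1-(1-\gamma Z_{t-1})(1-Z_t)$. If $z_{t-1},z_t\ge z$, this mean is at least $Rz-O(z^2)$.

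Since $R>1$, we can fix $z_*\in(0,\alpha\xi/4]$ at which this bound exceeds $z_*$. We have $z_1\ge\xi$, and the mean of $z_2$ is $Z_1\ge\alpha\xi/2$. For small $\zeta$, induction shows that all $z_t$ with $t\ge1$, and their conditional means, are at least $z_*$.

(2) *The minority shrinks.* Put $r_0=0$ and $r_t=x_t/y_t$ for $t\ge1$, so that $r_1\le1-\xi$. If $t\ge1$ and $r_t\le1-\xi$, then $y_t\ge z_*/2$ and $y_t-x_t\ge\xi z_*/2$. Consequently

$$\frac{X_t}{Y_t}=r_t\,\frac{1-\alpha y_t/2}{1-\alpha x_t/2}\le\theta r_t,\qquad\text{where }\theta=1-\frac{\alpha\xi z_*}4.$$

The two lines of (A1) have the same nonnegative coefficients. Hence $\hat x_{t+1}\le\theta\max\{r_{t-1},r_t\}\,\hat y_{t+1}$, and in particular $\hat y_{t+1}\ge z_*/2$. It follows that

$$r_{t+1}\le\theta\max\{r_{t-1},r_t\}+O(\zeta).$$

For small $\zeta$, the bound $r_t\le1-\xi$ is thus maintained. After a constant number of layers, $x_t\le r_t=O(\zeta)\le\bar x$.

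(3) *The majority grows.* From then on, (A1) gives $y_{t+1}\ge F(\min\{y_{t-1},y_t\})-O(\zeta)$. The quantity $\min\{y_{t-1},y_t,\bar y\}$ lies in a fixed compact subinterval of $(0,y^*)$, on which $F(y)-y$ is at least a positive constant. For small $\zeta$, this quantity never decreases, and it rises by a constant every two layers until it equals $\bar y$. This proves the claim.

*Conclusion.* The claim gives $\mathbb E[y_W]\ge\bar y\Pr[\mathcal T_W]=\Omega(1)$. Put $e_t=\mathbb E[x_t\mathbf 1_{\mathcal T_t}]$. For $t>t_0$, (A2) yields $e_{t+1}\le c_1e_{t-1}+c_2e_t$. Since $c_1+c_2<1$, we have $e_W=e^{-\Omega(W)}$. Therefore

$$\mathbb E[x_W]\le e_W+1-\Pr[\mathcal T_W]=e^{-\Omega(W)}.\qquad\square$$
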